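# How Short Can the Segments Be in a Varying-Coefficient Additive Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive functions of a varying-coefficient additive model can be estimated by cutting the sample into segments and freezing the coefficients on each one. Existing nonparametric theory lets the segment length grow. We fix it at $I$, and let the $p+1$ coefficients and the covariate distribution change freely across the $N$ segments. When the error variance is constant within segments, we find the minimax $L_2$ rate for every $I$ and $p$. For functions of smoothness $r\ge1$ and $I\ge3$, it is $N^{-r/((2+d)r+1)}$ with $d=(p+2-I)_+$. No consistent estimator exists for $I\le2$. Thus three observations per segment suffice however many free coefficients a segment has, and the univariate rate is attainable exactly when $I\ge p+2$. Under arbitrary heteroscedasticity the two thresholds are exactly $4$ and $p+3$.

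## 1. Introduction

The varying-coefficient additive model of Zhang and Wang [19] has regression function $\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k)$. Hu, Huang and You [12] adapted it to locally stationary time series. Their first step divides the $T=NI$ observations into $N$ segments of length $I$ and replaces each $\alpha_k$ by a constant on every segment. This gives the model

$$
Y_{sj}=C_{0s}+\sum_{k=1}^pC_{ks}\,\beta_k\big(X^{(k)}_{sj}\big)+\varepsilon_{sj},\qquad s=1,\dots,N,\quad j=1,\dots,I. \tag{1}
$$

They fit additive splines in each segment and average the fits. A segment must therefore contain more observations than there are spline coefficients, so $I$ has to diverge. Model (1) is also the characteristic-based factor model, with $I$ the size of the cross-section. The estimators of Connor, Hagmann and Linton [5] and Fan, Liao and Wang [6] likewise need $I\to\infty$.

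For fixed $I$, the $C_{ks}$ are incidental parameters. The nonparametric problem is well studied when only the intercept is incidental; see, for example, [10]. For incidental slopes, Chamberlain [4] and Arellano and Bonhomme [1] work with known or parametrically specified regressors and more observations than coefficients. The recent likelihood treatment of factor models in [20] is also parametric and has more observations than factors. Closest to our work, Graham and Powell [9] allow as many observations as coefficients, with known regressors. They recover common parameters from units whose design matrix is nearly singular, at a rate slower than $N^{-1/2}$. Identification from such thin sets also appears in [11].

In this paper we ask how short the segments in (1) can be when the $\beta_k$ are unknown functions. We assume no continuity in $s$, either of the constants or of the covariate law. The constants may change sign, average to zero, or be collinear across $k$. Apart from moment and density bounds, we require only that each slope has a mean square bounded away from zero. The errors in a segment are uncorrelated. In *Case E* their variances are equal, and in *Case H* they may differ.

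In Case E we obtain the minimax $L_2$ rate for the normalized functions at every segment length.

| Segment length | Minimax rate |
|---|---|
| $I\le2$ | no consistent estimator |
| $3\le I\le p+1$ | $N^{-r/((p+4-I)r+1)}$ |
| $I\ge p+2$ | $N^{-r/(2r+1)}$, the univariate rate of Stone [16] |

In the middle range, a segment has at least as many free constants as observations, so a generic candidate $\beta$ fits all the data exactly. The functions can nevertheless be estimated at a polynomial rate. In Case H, consistency is possible exactly when $I\ge4$, and the univariate rate is attainable exactly when $I\ge p+3$. Between these two thresholds our polynomial upper and lower bounds for Case H do not match. We know of no earlier minimax result for (1) with fixed $I$.

Section 2 constructs the estimator. Section 3 gives the identification inequality behind it, and Section 4 states the risk bounds. Assumptions and proofs are in the Appendix.

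## 2. Model Estimation

The estimator has three steps.

- **Step I:** Discretize the function class.
- **Step II:** Compare each pair of candidates by a quadratic form in the responses.
- **Step III:** Select a candidate that loses only to nearby candidates.

Selection by pairwise tests goes back to Le Cam, and we use the form given by Birgé [2]. Our tests separate two convex sets at their nearest points, in the spirit of [8], and use Catoni's truncation [3].

Write $\mathbf Y_s,\boldsymbol\varepsilon_s\in\mathbb R^I$ for the responses and errors of segment $s$. Let $\mathbf X_s\in[0,1]^{I\times p}$ be its covariates, and let $\mathbf C_s=(C_{0s},\dots,C_{ps})^\top$. Functions act on vectors entrywise. For $\mathbf x$ with columns $x^{(1)},\dots,x^{(p)}$, put

$$
B_\beta(\mathbf x)=\big(\mathbf 1,\beta_1(x^{(1)}),\dots,\beta_p(x^{(p)})\big),
$$

so that $\mathbf Y_s=B_\beta(\mathbf X_s)\mathbf C_s+\boldsymbol\varepsilon_s$.

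The constants absorb affine changes of each $\beta_k$. We therefore normalize $\int\beta_k=0$ and $\int\beta_k^2=1$, and use the pseudometric

$$
\ell(\beta,\tilde\beta)=\max_{1\le k\le p}\ \min_{\pm}\|\beta_k\pm\tilde\beta_k\|_{L_2}.
$$

The class $\mathcal B$ of normalized functions with smoothness $r$ and radius $L$ is defined in the Appendix, as is the bound $M$ on moments and densities. Let $\mathcal V$ be the space of scalar $I\times I$ matrices in Case E and of diagonal matrices in Case H. Matrices carry the Frobenius norm and inner product. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(p,I,r,L,M)$.

For $I\ge3$ in Case E and $I\ge4$ in Case H, define

$$
d=\begin{cases}(p+2-I)_+&\text{in Case E},\\ 0&\text{in Case H with } I\ge p+3,\\ p+4-I&\text{in Case H with } 5\le I\le p+2,\\ 2p-2&\text{in Case H with } I=4,\end{cases}
\qquad \delta_N=N^{-r/((2+d)r+1)}. \tag{2}
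$$

**Step I: Candidates.** Let $\mathcal N\subset\mathcal B^p$ be a $\delta_N$-net in the supremum norm. By the entropy bound for Hölder balls [13], we can arrange that

$$
\log|\mathcal N|\lesssim\delta_N^{-1/r}=N\delta_N^{2+d}. \tag{3}
$$

**Step II: Pairwise comparisons.** Let $\mathcal S$ be the set of symmetric matrices $(\Omega_{kl})_{0\le k,l\le p}$ with eigenvalues in $[0,M^2]$ and $\Omega_{kk}\ge M^{-2}$ for $1\le k\le p$. For $\beta,\tilde\beta\in\mathcal B^p$, write $B=B_\beta(\mathbf x)$ and $\tilde B=B_{\tilde\beta}(\mathbf x)$, and consider the closed convex set

$$
\mathcal K(\mathbf x)=\{\tilde B\tilde\Omega\tilde B^\top-B\Omega B^\top+D:\ \Omega,\tilde\Omega\in\mathcal S,\ D\in\mathcal V\}.
$$

Let $A_0(\mathbf x)$ be its element of least norm, and put $\Delta(\mathbf x)=\|A_0(\mathbf x)\|$. Then

$$
A_0\perp\mathcal V,\qquad \langle A_0,K\rangle\ge\Delta^2\quad\text{for all }K\in\mathcal K. \tag{4}
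$$

The projection of $\mathcal K(\mathbf x)$ onto $\mathcal V^\perp$ is compact, convex and continuous in $\mathbf x$, so $A_0$ is continuous. With $c_0$ from Proposition 1 below, set

$$
A=A_0\,1\{\Delta\ge c_0\ell(\beta,\tilde\beta)\},\qquad J=\int\|A\|^2d\mathbf x,\qquad t_0=\int\max_{\Omega\in\mathcal S}\langle A,B\Omega B^\top\rangle\,d\mathbf x.
$$

Let $\psi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$, and let $\lambda>0$ be the constant fixed in the proof of Theorem 1. Order each pair of candidates once, arbitrarily, as $(\beta,\tilde\beta)$. We say that $\tilde\beta$ beats $\beta$ if

$$
\frac1{\lambda N}\sum_{s=1}^N\psi\big(\lambda\,\mathbf Y_s^\top A(\mathbf X_s)\mathbf Y_s\big)>t_0+J/2, \tag{5}
$$

and otherwise that $\beta$ beats $\tilde\beta$.

**Step III: Selection.** Let $\rho(\beta)$ be the largest $\ell$-distance from $\beta$ to a candidate that beats it, or zero if there is none. The estimator $\hat\beta$ minimizes $\rho$ over $\mathcal N$.

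**Remark 1.** The procedure estimates neither the segment constants nor the error variances. Its purpose is to determine the attainable rates. It requires $(r,L,M)$ and an exhaustive search, and we make no claim of computational efficiency.

## 3. Model Identification

The quantity $\Delta(\mathbf x)$ is the discrepancy between two candidates that survives the least favorable choice of constants and error variances. The next inequality is the main ingredient of the upper bound.

**Proposition 1.** *Let $I\ge3$ in Case E or $I\ge4$ in Case H. There is $c_0=c_0(p,I,r,L,M)>0$ such that, for all $\beta,\tilde\beta\in\mathcal B^p$ and $\delta=\ell(\beta,\tilde\beta)$,*

$$
\int\Delta^2\,1\{\Delta\ge c_0\delta\}\,d\mathbf x\ \ge\ c_0\,\delta^{2+d}.
$$

**Remark 2.** To see where $d$ comes from, take $I=3$ in Case E. There is a contrast $v$ that annihilates $\mathbf 1$ and $\beta_1(x^{(1)})$. In a fraction of order $\delta^{p-1}$ of the segments, it also annihilates the other $p-1$ columns up to $\delta$. On these segments, an error of size $\delta$ in $\beta_1$ shifts a covariance by order $\delta$. This suggests information $N\delta^{2+(p-1)}$, to be balanced against the entropy $\delta^{-1/r}$.

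The difficulty is that errors in the other functions may cancel this shift. We use segments on which those errors are nearly constant, and show that there are enough of them by the multidimensional Szemerédi theorem. That theorem is needed only when $d>0$, and it makes the resulting constants very poor.

## 4. Asymptotic Results

### 4.1 Rate of the estimator

**Theorem 1.** *Let $I\ge3$ in Case E or $I\ge4$ in Case H. Under Assumptions (B1)–(B4), for all $N\ge1$,*

$$
\{E\,\ell(\hat\beta,\beta)^2\}^{1/2}\lesssim N^{-r/((2+d)r+1)},
$$

*where $d$ is given by (2).*

**Remark 3.** The proof allows each response to contain an additional error of size $O(\delta_N)$. Freezing Lipschitz coefficient functions on segments of fixed length causes an error $O(1/N)$. Hence, under the covariate and error conditions of Remark 6, segments of length $p+3$ give the rate $T^{-r/(2r+1)}$ in the smooth model of [12]. Their averaging step estimates $\beta_k$ multiplied by $N^{-1}\sum_sC_{ks}$. Theorem 1 applies even when this factor vanishes.

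### 4.2 Optimality and the shortest segments

Let $R_N=\inf_{\check\beta}\sup\{E\,\ell(\check\beta,\beta)^2\}^{1/2}$, where the infimum is over all estimators. The supremum is over models that satisfy (B1)–(B4) and have independent segments and nonrandom constants. In Case E we further restrict it to i.i.d. standard normal errors independent of the covariates. Lower bounds for these subclasses also hold for the full classes.

**Theorem 2.** *Let $L\ge4$ and $M\ge M_0(p,I)$, where $M_0$ is sufficiently large. The following hold for all large $N$.*

*(i) In Case E, $R_N\gtrsim1$ if $I\le2$, and*

$$
R_N\asymp N^{-r/((2+(p+2-I)_+)r+1)}\qquad\text{if }I\ge3.
$$

*(ii) In Case H, $R_N\gtrsim1$ if $I\le3$, and $R_N\asymp N^{-r/(2r+1)}$ if $I\ge p+3$. If $4\le I\le p+2$, then*

$$
(N\log N)^{-r/((p+5-I)r+1)}\lesssim R_N\lesssim\delta_N .
$$

**Remark 4.** Take $p=4$ and $r=2$ in Case E. The rates for $I=3,4,5$ are $N^{-2/11}$, $N^{-2/9}$ and $N^{-2/7}$. For every $I\ge6$ the rate is $N^{-2/5}$. Knowing the error distribution does not improve any of them.

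**Remark 5.** The lower bounds use covariate laws that change from segment to segment, so they are not lower bounds for locally stationary designs. In Case H they also use variances that depend on all covariates of the segment. The exact rate in Case H for $4\le I\le p+2$ remains open.

## Appendix

### A.1 Assumption Sets

Let $(\mathbf X_s,\mathbf C_s,\boldsymbol\varepsilon_s)$ be adapted to a filtration $(\mathcal F_s)$, and write $E_s=E(\cdot\mid\mathcal F_{s-1})$. Let $\bar P$ be the average over $s=1,\dots,N$ of the conditional laws of these triples given $\mathcal F_{s-1}$. For i.i.d. segments, $\bar P$ is their common law. Let $(\mathbf X,\mathbf C,\boldsymbol\varepsilon)$ have law $\bar P$, with expectation $\bar E$. Fix $r\ge1$ and $L,M\ge1$. Conditions (B2)–(B4) are required almost surely.

- **(B1)** Each $\beta_k$ lies in $\mathcal B$. This is the class of functions on $[0,1]$ with mean zero and unit $L_2$ norm whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, the last being $(r-\lceil r\rceil+1)$-Hölder with constant $L$.
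- **(B2)** $\mathbf X$ has a density $f$ on $[0,1]^{I\times p}$ with $M^{-1}\le f\le M$.
- **(B3)** $\bar E(C_k^2\mid\mathbf X)\ge M^{-1}$ for $1\le k\le p$, and $\bar E(|\mathbf C|^4+|\boldsymbol\varepsilon|^4\mid\mathbf X)\le M$.
- **(B4)** $\bar E(\boldsymbol\varepsilon\mathbf C^\top\mid\mathbf X)=0$ and $\bar E(\boldsymbol\varepsilon\boldsymbol\varepsilon^\top\mid\mathbf X)\in\mathcal V$.

**Remark 6.** Suppose the constants are nonrandom and bounded, with $N^{-1}\sum_sC_{ks}^2$ bounded away from zero for $k\ge1$. Suppose the conditional density $f_s$ of $\mathbf X_s$ given the past is bounded away from zero and infinity, uniformly in $s$. Let the errors have the form $\sigma(t/T,X_t)\epsilon_t$ used in [12], with $\sigma$ bounded. Assume the $\epsilon_t$ are i.i.d., centered and independent of the covariates, with finite fourth moment. Since

$$
\bar E(C_k^2\mid\mathbf X=\mathbf x)=\sum_sf_s(\mathbf x)C_{ks}^2\Big/\sum_sf_s(\mathbf x),
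$$

conditions (B2)–(B4) hold in Case H. They hold in Case E if $\sigma$ is constant within segments.

### A.2 Proofs for Main Theorems

The class $\mathcal B$ is compact in the supremum norm. Its elements are bounded by $L$ and $L$-Lipschitz, and unit variance forces each range to be an interval of length at least $2$. We write $|F|$ for the Lebesgue measure of a set and $e_j$ for the $j$th unit vector of $\mathbb R^I$. The first two lemmas concern a single covariate.

**Lemma 1.** *Let $\beta,\tilde\beta\in\mathcal B$ satisfy $0<\delta=\|\tilde\beta-\beta\|_{L_2}\le\|\tilde\beta+\beta\|_{L_2}$. For $x\in[0,1]^I$ put*

$$
z=\beta(x),\qquad\tilde z=\tilde\beta(x),\qquad a=\delta+\max_j|\tilde z_j-z_j|.
$$

*Let $[ijl]$ be the determinant of rows $i,j,l$ of $(\mathbf 1,z,\tilde z)$. There is $c_1=c_1(I,r,L)>0$ such that each of the sets*

$$
\begin{aligned}
G_1&=\{|[123]|\ge c_1a\}&&(I\ge3),\\
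G_2&=G_1\cap\{|[124]|\ge c_1a,\ |\tilde z_3-\tilde z_4|\ge c_1\}&&(I\ge4),\\
G_3&=G_1\cap\{|\tilde z_4-\tilde z_5|\ge c_1\}&&(I\ge5)
\end{aligned}
$$

*satisfies $\int_{G_i}a^2dx\ge c_1\delta^2$.*

*Proof.* Put $h=(\tilde\beta-\beta)/\delta$. Then $\int h=0$, $\int h^2=1$ and $\int h\beta=-\delta/2$. Since $\delta^2\le2$,

$$
\inf_{\mu,\kappa}\|h-\mu-\kappa\beta\|_{L_2}^2=1-\delta^2/4\ge1/2. \tag{A.1}
$$

It suffices to treat $G_2$ with $I=4$. Indeed, on that set $a\lesssim|[123]|\lesssim\max_{j\le3}|\tilde z_j-z_j|$, so integrating out $x_4$ gives the claim for $G_1$ with $I=3$. Additional coordinates can be restricted to $\{|h|\le4L\}$. This excludes measure at most $1/(16L^2)$ for each coordinate and changes $a$ by a bounded factor. For $G_3$, the identity $\iint(\tilde z_4-\tilde z_5)^2=2$ shows that $|\tilde z_4-\tilde z_5|\ge1$ on a set of measure at least $1/(4L^2)$. At least $1/(8L^2)$ of this survives the restriction.

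Now let $I=4$, $h_0=\sqrt{8L}$ and $\delta_0=1/(16h_0)$.

*Small distances.* Suppose $\delta\le\delta_0$. Choose four intervals of length $1/4$ in the range of $\beta$, at mutual distances at least $1/4$. Each preimage has measure at least $1/(4L)$. Removing $\{|h|>h_0\}$ leaves sets $F_1,\dots,F_4$ of measure at least $1/(8L)$. Points of different sets have $\tilde\beta$-values at least $1/8$ apart.

Fix $x_i\in F_i$ for $i=1,2,3$. Let $m_j$ be the signed minor obtained by deleting row $j$ of $(\mathbf 1,z,\tilde z)$. Then

$$
\sum_jm_j=\sum_jm_jz_j=0,
$$

and $m_4$ does not depend on $x_4$. We find a set $F$ of values of $x_4$ such that $\int_Fa^2dx_4\gtrsim\delta^2$ and, on $F$, two of $|m_1|,|m_2|,|m_3|$ are $\gtrsim a$.

If $|m_4|>\delta/16$, take $F=F_4$, where $a\asymp\delta$. Let $i\le3$ maximize $|m_i|$. The identity

$$
\sum_{j\le3,\,j\ne i}m_j(z_j-z_i)=-m_4(z_4-z_i)
$$

shows that a second index $j\le3$ has $|m_j|\ge|m_4|/(16L)$.

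If $|m_4|\le\delta/16$, choose $\mu,\kappa$ so that $h_1=h-\mu-\kappa\beta$ vanishes at $x_1$ and $x_2$. These coefficients are $O(1)$. Take $F=\{|h_1|\ge1/2\}$. By (A.1), $\int_Fh_1^2\ge1/4$. On $F$ we have $a\asymp\delta|h_1(x_4)|$ and

$$
|m_3|=\delta|z_1-z_2|\,|h_1(x_4)|\ge\delta|h_1(x_4)|/4\ge2|m_4|.
$$

Hence $|m_1+m_2|\ge|m_3|/2$, which gives the second index.

In either case, moving the two indices to positions $3$ and $4$ gives a point of $G_2$, provided $c_1$ is small. Integrating over $x_1,x_2,x_3$ and using the symmetry of $a$ proves the claim.

*Large distances.* The admissible pairs with $\delta\ge\delta_0$ form a compact set, on which

$$
\Phi(\beta,\tilde\beta)=\int\big|[123]\,[124]\,(\tilde z_3-\tilde z_4)\big|\,dx
$$

is continuous. We show that it is positive. By (A.1), the curve $\Gamma=\{(\beta(x),\tilde\beta(x)):0\le x\le1\}$ lies in no line. Suppose the integrand vanishes identically, and take a line through two distinct points of $\Gamma$. All points of $\Gamma$ off this line then have the same ordinate, so $\Gamma$ lies in two lines. By connectedness the lines cross, and $\Gamma$ contains a nondegenerate segment of each. Choose two points on each segment, away from the crossing, with points $3$ and $4$ on a nonhorizontal one. The integrand is nonzero there, a contradiction.

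Thus $\Phi\gtrsim1$. Its three factors are bounded, so all three are $\gtrsim1$ on a set of measure $\gtrsim1$. Since $a\asymp1$, the claim follows. ∎

**Lemma 2.** *Let $\beta,\tilde\beta\in\mathcal B$ satisfy $\|\tilde\beta-\beta\|_{L_2}\le\delta$, where $0<\delta\le2$, and let $0<\eta<1$. Call $x\in[0,1]^I$ flat if the entries of $z=\beta(x)$ differ by at most $\eta$ and those of $(\tilde\beta-\beta)(x)$ differ by at most $\eta\delta$. There is $c_\eta>0$, depending only on $(\eta,I,L)$, with the following properties.*

*(i) For each $j\ge2$, the flat $x$ for which $z_j\ne z_1$ and $y=(z-z_1\mathbf 1)/(z_j-z_1)$ satisfies $\|y-e_j\|_\infty\le\eta$ have measure at least $c_\eta$.*

*(ii) For $g\in\{1,2\}$ and any $v_1,\dots,v_g\perp\mathbf 1$, the flat $x$ with $|v_i^\top z|\le\eta\delta|v_i|$ for all $i\le g$ have measure at least $c_\eta\delta^g$.*

*Proof.* Let $Z$ be an interval of length one in the range of $\beta$. Define the Borel map $\xi(z)=\min\{x:\beta(x)=z\}$ on $Z$. Since $\xi^{-1}(F)\subset\beta(F)$, the image of Lebesgue measure under $\xi$ is at most $L$ times Lebesgue measure. Up to a factor $L^I$, it therefore suffices to bound the measure of those $z\in Z^I$ for which $x=\xi(z)$ has the required property.

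The function $h=\delta^{-1}(\tilde\beta-\beta)\circ\xi$ satisfies $\int_Zh^2\le L$. Hence $|h|\le\sqrt{2L}$ on at least half of $Z$. Partition this set according to the values of $z$ and $h(z)$, in cells of side $\eta$. One part $F$ has measure at least $\gamma=\gamma(\eta,L)>0$, and every $z\in F^I$ gives a flat $x$.

(i) Divide $Z$ into $n=\lceil8/(\eta\gamma)\rceil$ equal intervals. One of them, $Z_0$, has $|F\cap Z_0|\ge\gamma/n$. The points of $F$ at distance at least $\gamma/8$ from $Z_0$ have measure at least $\gamma/2$. Take $z_j$ among these points and all other coordinates in $F\cap Z_0$. Then $y_j=1$ and $|y_i|\le\eta$ for $i\ne j$.

(ii) We use the following case of the multidimensional Szemerédi theorem of Furstenberg and Katznelson [7]. There is $q=q(\gamma,I)$ such that every subset of $\{1,\dots,q\}^I$ of density at least $\gamma/6$ contains points $\nu,\nu+\kappa e_1,\dots,\nu+\kappa e_I$ for some integer $\kappa\ge1$. We combine it with an averaging argument of the kind introduced by Varnavides [18].

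Translate $Z$ to $[0,1]$, and fix $y$ with $|y|\le1/(Iq)$. For $\mu$ uniform on $[-1,2]$, the set

$$
\{\nu\in\{1,\dots,q\}^I:\ \mu+\nu^\top y\in F\}
$$

has expected density at least $\gamma/3$. Its density is therefore at least $\gamma/6$ with probability at least $\gamma/6$. On that event, $(\mu+\nu^\top y)\mathbf 1+\kappa y\in F^I$ for some $\nu$ and some $\kappa\le q$. A union bound gives

$$
\sum_{\kappa=1}^q\int_{\mathbb R}1\{\mu\mathbf 1+\kappa y\in F^I\}\,d\mu\ge\frac{\gamma}{2q^I}.
$$

Integrate this over the $y\perp\mathbf 1$ with $|y|\le1/(Iq)$ and $|v_i^\top y|\le\eta\delta|v_i|/q$ for $i\le g$. Their $(I-1)$-dimensional volume is at least $c(\eta,I,L)\delta^g$. Each map $(\mu,y)\mapsto z=\mu\mathbf 1+\kappa y$ is injective with Jacobian at least one, and its image satisfies $|v_i^\top z|\le\eta\delta|v_i|$. This proves (ii). ∎

**Proof for Proposition 1.** We may assume $\delta>0$. The set $\mathcal S$ is invariant under sign changes and permutations of the coordinates $1,\dots,p$. We may therefore assume that

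$$
\|\tilde\beta_k-\beta_k\|_{L_2}\le\delta\ \text{ for all }k,\qquad \|\tilde\beta_1-\beta_1\|_{L_2}=\delta\le\|\tilde\beta_1+\beta_1\|_{L_2}.
$$

Define $z,\tilde z,a$ from $x^{(1)}$ as in Lemma 1. For any nonzero symmetric $H\perp\mathcal V$,

$$
\Delta\ge\|H\|^{-1}\min_{\Omega,\tilde\Omega\in\mathcal S}\langle H,\tilde B\tilde\Omega\tilde B^\top-B\Omega B^\top\rangle. \tag{A.2}
$$

Since $H$ can be padded with zeros, it suffices to construct it for $I\le p+2$ in Case E and $I\le p+3$ in Case H. Let $\eta>0$ be small. The implied constants below do not depend on $\eta$.

*Choice of the covariates.* We use one of three arrangements.

| | Situation | $x^{(1)}$ lies in | Pivot rows | Contrasts |
|---|---|---|---|---|
| (a) | Case E | $G_1$ | $4,\dots,I$ | $v=v_{123}(z)$ |
| (b) | Case H, $I=4$ or $I=p+3$ | $G_2$ | $5,\dots,I$ | $v=v_{123}(z)$, $w=v_{124}(z)$ |
| (c) | Case H, $5\le I\le p+2$ | $G_3$ | $6,\dots,I$ | $v=w=v_{123}(z)$ |

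Let $n\le p-1$ be the number of pivot rows, possibly zero. For $k=2,\dots,n+1$, choose $x^{(k)}$ as in Lemma 2(i), with $j$ the $(k-1)$th pivot row, and call the resulting vector $y_k$. Define $v_{ijl}(t)\in\mathbb R^I$ by

$$
v_{ijl}(t)^\top t'=\det(\mathbf 1,t,t',y_2,\dots,y_{n+1}),
$$

where only rows $i,j,l$ and the pivot rows are retained. This vector is linear in $t$, has norm $O(|t|)$, and is supported on the retained rows. It is orthogonal to $\mathbf 1$, to $t$, and to $\beta_k(x^{(k)})$ for $2\le k\le n+1$.

Choose each of the remaining $p-1-n$ columns of $\mathbf x$ as in Lemma 2(ii), using the contrasts in the table. The total number of constraints is $p+2-I$ in (a), $2(p+3-I)$ in (b), and $p+4-I$ in (c). In each case it equals $d$. By Lemmas 1 and 2 and Fubini's theorem, the resulting set $G$ satisfies

$$
\int_Ga^2d\mathbf x\ge c_1c_\eta^{p-1}\delta^{2+d}. \tag{A.3}
$$

Since $a\ge\delta$, it remains to show that $\Delta\gtrsim a$ on $G$ for a sufficiently small fixed $\eta$.

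Replacing each $y_k$ by its unit vector in the determinant gives

$$
\theta:=v^\top\tilde z=v^\top(\tilde z-z)=[123]+O(\eta a).
$$

Thus $|\theta|\asymp a$ for small $\eta$. Let $u=(0,1,0,\dots,0)^\top\in\mathbb R^{p+1}$. All columns $x^{(k)}$ with $k\ge2$ are flat, and $v\perp\mathbf 1$. Consequently,

$$
B^\top v=O(\eta a),\qquad\tilde B^\top v=\theta u+O(\eta a). \tag{A.4}
$$

In (b) and (c), the same statements hold for $w$ and $\theta'=w^\top\tilde z$.

*Case E.* Put $\tilde v=v_{123}(\tilde z)$. Then $|\tilde v-v|\lesssim a$, $\tilde v^\top\tilde z=0$ and $\tilde v^\top z=-\theta$. Since $\tilde v-v\perp\mathbf 1$, flatness and (A.4) give

$$
B^\top\tilde v=-\theta u+O(\eta a),\qquad\tilde B^\top\tilde v=O(\eta a).
$$

Also $\theta=v^\top(\tilde z-z)=\tilde v^\top(\tilde z-z)$, so $|v|\asymp|\tilde v|\asymp1$. The matrix

$$
H=|\tilde v|^2vv^\top-|v|^2\tilde v\tilde v^\top
$$

has trace zero and norm $O(a)$. For all $\Omega,\tilde\Omega\in\mathcal S$ and small $\eta$,

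$$
\langle H,\tilde B\tilde\Omega\tilde B^\top-B\Omega B^\top\rangle=\theta^2\big(|\tilde v|^2\tilde\Omega_{11}+|v|^2\Omega_{11}\big)+O(\eta a^2)\gtrsim a^2.
$$

Now (A.2) gives $\Delta\gtrsim a$.

*Case H.* Take $(i,j)=(4,3)$ in (b) and $(i,j)=(4,5)$ in (c). Then $v_i=w_j=0$ and $|\tilde z_i-\tilde z_j|\ge c_1$. We use the omitted responses as instruments, a device familiar from factor analysis [15]. Let $H$ be the symmetric part of

$$
\operatorname{sgn}(\tilde z_i-\tilde z_j)\Big(\frac a\theta\,ve_i^\top-\frac a{\theta'}\,we_j^\top\Big).
$$

It has zero diagonal and bounded norm. By (A.4), $\langle H,B\Omega B^\top\rangle=O(\eta a)$. Flatness gives $\tilde B^\top(e_i-e_j)=(\tilde z_i-\tilde z_j)u+O(\eta)$. Hence

$$
\langle H,\tilde B\tilde\Omega\tilde B^\top\rangle=a\,|\tilde z_i-\tilde z_j|\,\tilde\Omega_{11}+O(\eta a).
$$

For small $\eta$, (A.2) again gives $\Delta\gtrsim a$. Together with (A.3), this proves the proposition. ∎

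**Proof for Theorem 1.** Let $\bar\beta\in\mathcal N$ be within $\delta_N$ of the true functions in the supremum norm. Then

$$
\mathbf Y_s=B_{\bar\beta}(\mathbf X_s)\mathbf C_s+\boldsymbol\varepsilon_s+\zeta_s,\qquad|\zeta_s|\lesssim\delta_N(1+|\mathbf C_s|).
$$

Consider the comparison of $\bar\beta$ with a candidate at distance $\delta\ge y\delta_N$, where $y\ge1$. Put $Q_s=\mathbf Y_s^\top A(\mathbf X_s)\mathbf Y_s$.

By (B2) and (B3), the matrix $\Omega(\mathbf x)=f(\mathbf x)\bar E(\mathbf C\mathbf C^\top\mid\mathbf X=\mathbf x)$ lies in $\mathcal S$. Since $A\perp\mathcal V$, conditions (B2)–(B4) give, almost surely and for a constant $c_2$,

$$
\frac1N\sum_sE_sQ_s=\int\langle A,B_{\bar\beta}\Omega B_{\bar\beta}^\top\rangle d\mathbf x+O\Big(\delta_N\int\|A\|d\mathbf x\Big),\qquad\frac1N\sum_sE_sQ_s^2\le c_2J.
$$

Wherever $A\ne0$ we have $\|A\|\ge c_0\delta$, so $\int\|A\|\le J/(c_0\delta)$. The remainder is therefore at most $J/8$ in absolute value once $y$ exceeds a constant. If $\bar\beta$ comes first in the ordered pair, the average conditional mean is at most $t_0+J/8$. If it comes second, (4) shows that this average is at least $t_0+7J/8$.

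Fix $\lambda=1/(4c_2)$. Since $e^{\pm\psi(t)}\le1\pm t+t^2/2$, successive conditioning gives

$$
E\exp\Big[\sum_s\Big\{\pm\psi(\lambda Q_s)\mp\lambda E_sQ_s-\frac{\lambda^2}2E_sQ_s^2\Big\}\Big]\le1.
$$

By Markov's inequality and Proposition 1, $\bar\beta$ loses the comparison (5) with probability at most

$$
\exp(-\lambda NJ/4)\le\exp\big(-\lambda c_0y^2N\delta_N^{2+d}/4\big).
$$

By (3) and a union bound, $P\{\rho(\bar\beta)\ge y\delta_N\}\le\exp(-\lambda c_0y^2/8)$ for all $y$ above a constant.

If $\hat\beta\ne\bar\beta$, one of them beats the other. Hence

$$
\ell(\hat\beta,\bar\beta)\le\max\{\rho(\hat\beta),\rho(\bar\beta)\}=\rho(\bar\beta).
$$

Integrating the tail bound and using the triangle inequality completes the proof. ∎

**Proof for Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, we first match second moments on most segments. We then build mixtures of models with these moments, and finally condition on the constants.

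*Alternatives.* Let $\beta^0(x)=\sqrt{12}(x-1/2)$, and let $B_0$ be the design matrix when all $p$ functions equal $\beta^0$. Choose a smooth $\phi$ supported in $(0,1)$ with $\int\phi=\int x\phi=0$ and $\int\phi^2=1$. For an integer $K\ge1$ and $\omega\in\{-1,1\}^K$, put $\delta=c_3K^{-r}$ and

$$
\beta_1(x)=\sqrt{1-\delta^2}\,\beta^0(x)+\delta\sum_{m=0}^{K-1}\omega_m\phi(Kx-m),\qquad\beta_2=\dots=\beta_p=\beta^0.
$$

For small $c_3$, these functions lie in $\mathcal B$ and have derivative at least one. With $B=B_\beta(\mathbf x)$ we have $\|B-B_0\|\lesssim\delta$. The implied constants in this bound and in the divergence bounds below do not depend on $c_3$.

Let $\mathbf x$ be uniform. The rows $b_1^\top,\dots,b_I^\top$ of $B$ are then independent. For every fixed orthogonal projection $\Pi$ of rank at least $m$,

$$
P(|\Pi b_j|\le t)\lesssim t^m. \tag{A.5}
$$

Indeed, multiplying $b_j$ by an independent uniform variable on $[1,2]$ gives a bounded vector with bounded density in $\mathbb R^{p+1}$.

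*Matching second moments.* We construct a symmetric $\Omega(\mathbf x)$ and a diagonal $D(\mathbf x)$, each within $1/2$ of the identity, such that

$$
B\Omega B^\top+D=B_0B_0^\top+\mathrm{Id} \tag{A.6}
$$

outside an exceptional set of measure $\pi$. On that set we put $\Omega=\mathrm{Id}$ and $D=\mathrm{Id}$. In Case E we keep $D=\mathrm{Id}$ everywhere. The choice $\pi=1$ is always available, and we use it for the lower bound $N^{-r/(2r+1)}$. Shorter segments allow four improvements.

1. *Case E with $I\le p+1$.* Almost surely $B$ has full row rank. Put
$$
R=\mathrm{Id}+B^\top(BB^\top)^{-1}(B_0-B),\qquad\Omega=RR^\top .
$$
Then $BR=B_0$, so (A.6) holds. Moreover, $\|B^\top(BB^\top)^{-1}\|^2=\sum_j\tau_j^{-2}$, where $\tau_j$ is the distance from $b_j$ to the span of the other rows. Thus $\|\Omega-\mathrm{Id}\|\le1/2$ unless some $\tau_j\lesssim\delta$. By (A.5), $\pi\lesssim\delta^{p+2-I}$.

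2. *Case H with $4\le I\le p+2$.* For $i<j$, let $\Pi$ project onto the orthogonal complement of the other $I-2$ rows. Put $g=\Pi b_i$, $g'=\Pi b_j$ and
$$
S_{ij}=\frac{gg'^\top+g'g^\top}{|g|^2|g'|^2+(g^\top g')^2}.
$$
The off-diagonal entries of $BS_{ij}B^\top$ equal one at $(i,j)$ and $(j,i)$ and vanish elsewhere. Also $\|S_{ij}\|\le2/(|g||g'|)$. Set
$$
\Omega=\mathrm{Id}+\sum_{i<j}(B_0B_0^\top-BB^\top)_{ij}S_{ij},
$$
and define the diagonal matrix $D$ by (A.6). Both are within $1/2$ of the identity unless $|g||g'|\lesssim\delta$ for some pair. Given the other rows, $g$ and $g'$ are independent and satisfy (A.5) with $m=p+3-I$. Splitting the range of $|g|$ dyadically gives $\pi\lesssim\delta^{p+3-I}\log(1/\delta)$.

3. *Case E with $I\le2$.* Take $K=1$, so that $\delta$ is a small constant. Write $\beta^0=\chi\circ\beta_1$, where $\chi$ is within $O(\delta)$ of the identity map in $C^2$. Put $z=\beta_1(x^{(1)})$. Linear interpolation gives $\chi(z)=\mu\mathbf 1+\kappa z$ with $|\mu|+|\kappa-1|=O(\delta)$. Thus $B_0=BR$ with $R=\mathrm{Id}+O(\delta)$, and $\Omega=RR^\top$ gives $\pi=0$. This also covers Case H with $I\le2$.

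4. *Case H with $I=3$.* Keep the notation of item 3, and let $\Omega$ agree with the identity outside its leading $2\times2$ block. The off-diagonal equations in (A.6) are
$$
\Omega_{00}+\Omega_{01}(z_i+z_j)+\Omega_{11}z_iz_j=1+\chi(z_i)\chi(z_j),\qquad i<j.
$$
For distinct $z_j$, their solution in terms of divided differences is
$$
\begin{aligned}
\Omega_{11}&=\chi[z_1,z_2]\,\chi[z_2,z_3]-\chi(z_2)\,\chi[z_1,z_2,z_3],\\
\Omega_{01}&=\chi(z_1)\,\chi[z_2,z_3]-\Omega_{11}z_1,
\end{aligned}
$$
with $\Omega_{00}$ determined by the pair $(1,2)$. Hence $\Omega$ and $D$ equal $\mathrm{Id}+O(\delta)$, and again $\pi=0$.

*Mixtures.* Generate the segments independently as follows. Take independent $\mathbf X,W,\mathbf Z,\mathbf Z'$, where $\mathbf X$ is uniform, $10/W$ is chi-squared with ten degrees of freedom, and $\mathbf Z,\mathbf Z'$ are standard normal vectors. Set

$$
\mathbf C=\sqrt W\,\Omega(\mathbf X)^{1/2}\mathbf Z,\qquad
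\boldsymbol\varepsilon=\begin{cases}\mathbf Z'&\text{in Case E},\\ \sqrt W\,D(\mathbf X)^{1/2}\mathbf Z'&\text{in Case H}.\end{cases}
$$

Let $P_\omega$ be the law of the observed sample. Let $P_0$ be the law obtained with $B_0$, $\Omega=\mathrm{Id}$ and $D=\mathrm{Id}$.

Given $(\mathbf X,W)$, the response is centered normal. By (A.6), its covariance is the same under both laws outside the exceptional set. For covariance matrices with eigenvalues at least one,

$$
\mathrm{KL}\{N(0,\Sigma),N(0,\Sigma_0)\}\le\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}-\Sigma^{-1})(\Sigma-\Sigma_0)\}\le\tfrac12\|\Sigma-\Sigma_0\|^2.
$$

On the exceptional set, the conditional divergence is therefore $O(W^2\delta^2)$ in Case E. In Case H it is $O(\delta^2)$, as one sees after dividing the response by $\sqrt W$. Since $EW^2<\infty$ and discarding $W$ cannot increase divergence,

$$
\mathrm{KL}(P_\omega,P_0)\lesssim N\delta^2\pi. \tag{A.7}
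$$

In items 3 and 4 we have $P_\omega=P_0$, although the functions are a fixed distance apart. Every estimator then has an error bounded away from zero with probability at least $1/2$ under one of the two mixtures.

In the other cases, let $\epsilon_N$ be the claimed lower rate and take $K=\lceil\epsilon_N^{-1/r}\rceil$. For large $N$, the bounds on $\pi$ make (A.7) at most $O(c_3^2K)$. By the Varshamov–Gilbert bound [17, Lemma 2.9], there are at least $2^{K/8}$ sign vectors at mutual Hamming distances at least $K/8$. Their functions are at $\ell$-distance at least $\delta/\sqrt2$. Fano's inequality bounds the average error probability of any test among them below by

$$
1-\frac{O(c_3^2K)+\log2}{(K/8)\log2}\ge\frac12,
$$

for small $c_3$ and large $N$. So every estimator has error at least $\delta/3\gtrsim\epsilon_N$ with probability at least $1/2$ under some $P_\omega$.

*Nonrandom constants.* Condition the offending mixture on $\mathbf C_1,\dots,\mathbf C_N$. The segments remain independent. Given $\mathbf X=\mathbf x$, the vector $\mathbf C$ has a multivariate Student law. Hence the conditional density of $\mathbf X_s$ is proportional to

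$$
\det\Omega(\mathbf x)^{-1/2}\big\{10+\mathbf C_s^\top\Omega(\mathbf x)^{-1}\mathbf C_s\big\}^{-(p+11)/2}.
$$

Because $\|\Omega-\mathrm{Id}\|\le1/2$, this density lies between two positive constants that depend only on $p$.

In Case E the errors remain standard normal and independent of the covariates. In Case H, given $(\mathbf X_s,\mathbf C_s)$, they are centered with diagonal covariance. The conditional law of $W_s$ is inverse gamma with shape $(p+11)/2$ and scale $O(1+|\mathbf C_s|^2)$. Therefore

$$
E(|\boldsymbol\varepsilon_s|^4\mid\mathbf X_s,\mathbf C_s)\lesssim1+|\mathbf C_s|^4.
$$

By the Chebyshev and Markov inequalities, for large $N$ the bounds

$$
\min_{1\le k\le p}\frac1N\sum_sC_{ks}^2\ge\frac14,\qquad\frac1N\sum_s|\mathbf C_s|^4\le c(p)
$$

hold together with probability at least $3/4$. On this event the conditional model satisfies (B1)–(B4) for $M\ge M_0(p,I)$. One such conditional model must have error probability at least $1/2-1/4$. This proves all the lower bounds. ∎
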